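# The Shape of Memory and the Efficiency of Logit Fictitious Play

Claude

*Autonomous unpublished manuscript*

I ask how much of the attainable payoff two players with common interests are sure to earn in the long run under logit stochastic fictitious play, and how this depends on the way they forget. Memory is long, noise is small, and the weights on past observations follow a fixed nonincreasing profile. The guarantee is all or nothing. If the last $m$ observations receive equal weight, the stationary distribution is explicit and asymptotically efficient in every finite game. For every other profile and every $\delta\in(0,1)$, I construct a game with payoffs ranging from 0 to 1 in which play spends almost all of its time at an equilibrium paying $\delta$. This covers exponential discounting, where the logit equilibrium near that outcome is the unique stochastically stable state at every fixed, sufficiently small noise level.

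## 1. INTRODUCTION

Games of common interest are the most favorable setting for a theory of equilibrium selection. When players revise one at a time by logit response to current play, the stationary distribution is a Gibbs measure, and small noise selects the best outcome (Blume, 1993, 1997). Stochastic fictitious play, due to Fudenberg and Kreps (1993), replaces current play by an average of past play. Its mean dynamics still climb a perturbed potential (Hofbauer and Sandholm, 2002). Williams (2018) observed that exponential discounting of the past turns this learning model into a theory of selection, because beliefs then make rare transitions between equilibria. In both of his coordination examples the efficient equilibrium is selected.

Exponential weights are convenient because they make beliefs recursive. Since every transition is a matter of overwriting memory, it is natural to ask whether this choice is innocuous. Which ways of forgetting guarantee that players with common interests do well in the long run?

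I answer this question for two players who use logit choice and share a nonincreasing memory profile, when memory is long and noise is small. Exactly one shape provides any guarantee.

* With a flat window, which weights the last $m$ observations equally, the long run payoff approaches the maximum in every game (Theorem 3.1).
* With any other shape, however close to flat, there are games in which the long run payoff is arbitrarily close to the *smallest entry of the payoff matrix*, relative to the payoff range (Theorem 5.1). The game depends on the shape, but one game serves for all sufficiently long memories, all sufficiently small noise levels, and all initial histories.

The mechanism appears in minimum effort games. The costs of moving up and down between adjacent equilibria differ by the payoff gap times a conversion factor. That factor is twice a *trimmed mean of the age of a remembered observation*, with the amount of trimming set by the payoffs. For a flat window all trimmed means agree. For every other nonincreasing profile they do not. One can then arrange for play to lose payoff at one conversion rate and regain it at another, and repeat the cycle many times. The idea is that of the ratchets of Landauer (1975) and Büttiker (1987), which are driven by a temperature that varies in space. Here the noise level is constant, and memory supplies the variation.

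Several earlier results are close. Alós-Ferrer and Netzer (2010) show that memoryless logit dynamics can miss the potential maximizer under general revision processes. Chung, Ligett, Pruhs, and Roth (2008) and Penna (2015) study the worst case welfare of stochastically stable states. Auletta et al. (2015) find the stationary distribution under simultaneous logit responses, which gives the case $m=1$ of formula (3) below. Aurell and Karreskog (2020) prove ergodicity and concentration on minimal curb blocks for a sampling dynamic with exponential weights. Bergin and Lipman (1996) obtain arbitrary selections by varying the mutation rates. Here the choice rule is held at logit and the players' interests remain identical. I know of no earlier classification of memory profiles by the efficiency of what they select.

As for methods, measuring logit transitions by accumulated regret is standard. See Sandholm and Staudigl (2016), and Hwang and Rey-Bellet (2021), who solve exit problems in population models. The comparison of escape times with step-by-step return times follows Ellison (2000). General memory profiles have no finite dimensional state, so I prove the required estimates directly, using a rearrangement inequality for the two players' mistakes.

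Section 2 sets out the model and Section 3 solves the flat case. Section 4 develops the escape estimates and gives a $4\times4$ example. Section 5 contains the main theorem and its construction. The proofs are in Appendix A.

## 2. FICTITIOUS PLAY WITH A MEMORY PROFILE

Two players repeatedly choose actions $a^1_t,a^2_t$ from finite sets, and both receive $A(a^1_t,a^2_t)$. Let $\mathcal N$ be the number of action profiles.

**Assumption 2.1.** *The memory profile $K$ is a continuous concave distribution function on $[0,\infty)$ with $K(0)=0$.*

Given $\varepsilon>0$, an observation of age $j\ge1$ has weight $w_j=K(j\varepsilon)-K((j-1)\varepsilon)$. Concavity says that older observations never count for more. The belief about player $k$ is
$$\theta^k_t=\sum_{j\ge1}w_j\,\mathbf 1_{a^k_{t-j}}.\tag{1}$$
The history before date 0 is arbitrary. Its entries may be mixed, so that every prior is allowed. Let $U^k_t(i)$ be player $k$'s expected payoff from $i$ against her belief about her opponent. Given the history, the players choose independently, with
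$$P(a^k_t=i\mid\text{history})\ \propto\ \exp\big(\lambda U^k_t(i)\big).\tag{2}$$
Only payoff differences matter in (2). Hence play in an exact potential game is the same as in the common interest game given by its potential.

The *exponential* profile $K(t)=1-e^{-t}$ gives the logit model of Williams (2018), with gain $1-e^{-\varepsilon}$. Linearly declining weights and summable power laws are also covered. The profile is *uniform* if $K(t)=\min(t/h,1)$ for some $h>0$. In that case I take $\varepsilon=h/m$ with $m$ an integer, which gives a *flat window* of length $m$.

**Definition 2.1.** An action profile is *selected* if for every $\delta'>0$ there are $\lambda_0,\varepsilon_0>0$ with the following property. For all $\lambda\ge\lambda_0$, all $\varepsilon\le\varepsilon_0$, and every initial history, its lower limiting frequency is almost surely at least $1-\delta'$.

Selection therefore does not depend on the order of the small noise and long memory limits.

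## 3. FLAT WINDOWS

With a flat window, the last $m$ action profiles form a finite irreducible Markov chain. Long run averages are thus stationary expectations.

**Theorem 3.1.** *With a flat window of length $m\ge1$ and any $\lambda>0$, the stationary law of play at dates $0,\dots,m$ is*
$$\nu\ \propto\ \exp\Big(\frac\lambda m\sum_{0\le s,t\le m,\ s\ne t}A(a^1_s,a^2_t)\Big).\tag{3}$$
*Suppose payoffs lie in $[0,1]$ and have maximum 1. Then:*

1. *The long run average payoff is at least $1-e^{2\lambda/m}(\log\mathcal N)/\lambda$.*
2. *If one action profile pays at least $g>0$ more than every other, its long run frequency is at least $1-2(\log\mathcal N)/(g\lambda)$ for every $m$. In particular it is selected.*

The first bound tends to 1 as $m\to\infty$ and then $\lambda\to\infty$. The proof, in Appendix A.1, rests on the exchangeability of (3), which unequal weights destroy.

## 4. ESCAPE AND SELECTION

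From here on all games are symmetric, and a *play* means one player's action at one date.

### 4.1. From Regret to Probability

The *regret* of a play $i$ by player $k$ is $\max_jU^k_t(j)-U^k_t(i)$. The *cost* of a continuation of a history is $\varepsilon$ times the sum of the regrets of all its plays.

By (2), a continuation of length $\ell$ and cost $c$ has probability between $\mathcal N^{-\ell}e^{-\lambda c/\varepsilon}$ and $e^{-\lambda c/\varepsilon}$. So if $\ell\le T'/\varepsilon$ and $\lambda\ge T'(\log\mathcal N)/\gamma$, then after any history
$$\begin{aligned}P(\text{a given continuation of length }\ell\text{ and cost}\le c)&\ge e^{-\lambda(c+\gamma)/\varepsilon},\\ P(\text{the next }\ell\text{ periods cost more than }c)&\le e^{-\lambda(c-\gamma)/\varepsilon}.\end{aligned}\tag{4}$$

For a set $W$ of actions and $\eta>0$, let $H(W)$ be the set of histories at which both beliefs put weight at most $\eta$ outside $W$.

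**Definition 4.1.**

1. $W$ has *depth* $c$ if there is $\Lambda<\infty$ such that, for all small $\eta$ and $\varepsilon$, every finite continuation of a history in $H(W)$ with cost at most $c$ contains at most $\Lambda/\varepsilon$ plays outside $W$.
2. A subset $W'\subset W$ can be *entered from $W$ at cost $c$* if, for all small $\eta$ and $\varepsilon$, every history in $H(W)$ has an infinite continuation of cost at most $c$ with all plays in $W'$.

I say that a statement holds *eventually* if, for each sufficiently small $\eta$, there are $\lambda_0,\varepsilon_0$ such that it holds whenever $\lambda\ge\lambda_0$ and $\varepsilon\le\varepsilon_0$.

**Lemma 4.1.** *Suppose $W$ has depth $c$ and $W'$ can be entered from $W$ at a cost less than $c$. Then eventually, from any history in $H(W)$, the set $H(W')$ is visited within $e^{\lambda c/\varepsilon}$ periods with probability at least $1/2$.*

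**Lemma 4.2.** *Suppose $\{i\}$ has depth $c$ with constant $\Lambda$, and let $c_1,c_2>0$ satisfy $c_1+c_2<c$. Suppose that eventually, from every history, $H(\{i\})$ is visited within $e^{\lambda c_1/\varepsilon}$ periods with probability at least $e^{-\lambda c_2/\varepsilon}$. Then $(i,i)$ is selected.*

*Moreover, for some $\gamma>0$, eventually the dates at which some belief puts weight above $\eta+K(\Lambda)$ outside $\{i\}$ have upper frequency at most $e^{-\lambda\gamma/\varepsilon}$ almost surely.*

### 4.2. Minimum Effort Games

Let $Q:[0,1)\to[0,\infty)$ be the inverse of $K$. It is continuous, strictly increasing and convex, with $Q(0)=0$. Define
$$G(t)=\int_0^tK,\qquad I(x)=\int_0^xQ=\int_0^\infty(x-K(t))_+\,dt,$$
$$\pi(x)=\frac{G(Q(x))}{Q(x)}=x-\frac{I(x)}{Q(x)}.$$
Both $G(t)/t$ and $\pi$ are increasing.

Let the actions be efforts $0,\dots,N$. *Step* $l$ joins $l-1$ to $l$, and has a size $S_l>0$ and a threshold $p_l\in(0,1)$. Set
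$$A(i,j)=\sum_{l\le\min(i,j)}S_l-\sum_{l\le i}S_lp_l-\sum_{l\le j}S_lp_l.\tag{5}$$
This is the potential of a minimum effort game with marginal benefits $S_l$ and marginal costs $S_lp_l$, as in Monderer and Shapley (1996). Every $(i,i)$ is a strict equilibrium. Its payoff $v_i$ satisfies $v_l-v_{l-1}=S_l(1-2p_l)$.

If both players switch from $l-1$ to $l$ and persist, each has regret $S_l(p_l-K(t\varepsilon))_+$ after $t$ periods. This suggests the forward and backward costs
$$f_l=2S_lI(p_l),\qquad b_l=2S_lI(1-p_l).$$
They obey the identity
$$b_l-f_l=2\beta(p_l)(v_l-v_{l-1}),\qquad \beta(x)=\beta(1-x)=\frac1{2x-1}\int_{1-x}^xQ,\tag{6}$$
where $\beta(1/2)=Q(1/2)$. The factor $\beta$ is the trimmed mean described in the introduction.

Players could also move at different times, or cross several steps at once. The third condition below ensures that such paths give no cheaper way back.

**Theorem 4.1.** *Under Assumption 2.1, suppose that in the game (5):*

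1. *$f_{l+1}<b_l$ for $1\le l<N$,*
2. *$f_l<b_N$ for all $l$, and*
3. *$\min_l(1-p_l)>\pi\big(\max_l(1-p_l)\big)$.*

*Then $(N,N)$ is selected.*

If $\beta$ is constant, then conditions 1 and 2 and identity (6) force $v_N$ to be the largest payoff. Otherwise they need not.

### 4.3. A $4\times4$ Example

**Example 4.1.** Take $S=(1104,516,804)$ and $(p_1,p_2,p_3)=(7/12,7/12,1/3)$. After adding a constant, the common payoffs are:

| | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| **0** | 1213 | 569 | 268 | 0 |
| **1** | 569 | 1029 | 728 | 460 |
| **2** | 268 | 728 | 943 | 675 |
| **3** | 0 | 460 | 675 | 1211 |

For the exponential profile, $I(x)=x+(1-x)\log(1-x)$. To two decimals,
$$f=(482.57,\ 225.55,\ 101.34),\qquad b=(225.77,\ 105.52,\ 483.14),$$
and $\pi(2/3)<0.394<5/12$. By Theorem 4.1, exponential discounting selects $(3,3)$. By Theorem 3.1, a flat window selects $(0,0)$. The loss here is small, but the next section shows that such losses can be accumulated.

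## 5. SELECTION OF A NEARLY WORST OUTCOME

### 5.1. The Main Theorem

**Theorem 5.1.** *Let $K$ satisfy Assumption 2.1 and not be uniform, and let $\delta\in(0,1)$. There is a finite symmetric common interest game with smallest payoff 0 and a unique largest payoff 1, in which the process (1)–(2) selects a strict equilibrium $(*,*)$ with payoff $\delta$.*

*For the exponential profile, $O(\delta^{-4}\log^2(2/\delta))$ actions suffice. Moreover, for each fixed sufficiently large $\lambda$, the invariant distributions of beliefs then converge as $\varepsilon\to0$ to the point mass at a logit equilibrium in which each player uses $*$ with probability at least $1-\delta/4$.*

The last statement is stochastic stability at fixed noise, in the sense of Williams (2018). In the same game, a flat window selects the payoff 1.

### 5.2. A Ratchet

The construction needs a threshold that is far enough from $1/2$ to detect the curvature of $K$, but close enough to exclude shortcuts.

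**Lemma 5.1.** *If $K$ is not uniform, there is $p\in(1/2,1)$ with $\beta(p)>Q(1/2)$ and $\pi(p)<1/2$.*

*Proof.* Let $p_0$ be the supremum of the $x\in[1/2,1)$ such that $Q$ is affine on $[1-x,x]$. Since $K$ is not uniform, $p_0<1$. For $x>p_0$, Jensen's inequality is strict and gives $\beta(x)>Q(1/2)$. At $p_0$,
$$I(p_0)=I(1-p_0)+(p_0-\tfrac12)\big(Q(p_0)+Q(1-p_0)\big)>(p_0-\tfrac12)Q(p_0),$$
which says that $\pi(p_0)<1/2$. Take $p$ slightly above $p_0$. ∎

The ratio $R(x)=I(x)/I(1-x)$ is continuous and strictly increasing, with $R(1/2)=1$. For an integer $J\ge2$, put $\rho=R(p)$ and $\omega=\rho^{1/J}$, and define $\alpha\in(1/2,p)$ by $R(\alpha)=\rho^{1/(J+1)}$.

Form the game (5) from $n$ blocks of $J$ steps, so that $N=nJ$. For $l=sJ+j+1$ with $0\le s<n$ and $0\le j<J$, set
$$p_l=\begin{cases}\alpha,&j<J-1,\\1-p,&j=J-1,\end{cases}\qquad\text{and choose }S_l\text{ so that}\quad f_l=(1+s/n)\,\omega^{-j}.\tag{7}$$
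Each block has $J-1$ steps that lose payoff, followed by one that gains. By (6), the net loss over block $s$ is $(1+s/n)g_J$, where
$$g_J=\frac{1-1/R(\alpha)}{2\beta(\alpha)}\cdot\frac{1-\omega^{1-J}}{1-1/\omega}-\frac{\omega(1-1/\rho)}{2\beta(p)}.$$
As $J\to\infty$, we have $\alpha\to1/2$ and
$$g_J\to\frac{1-1/\rho}2\Big(\frac1{Q(1/2)}-\frac1{\beta(p)}\Big)>0.$$
The loss on the first step of the block is $(1+s/n)(1-1/R(\alpha))/(2\beta(\alpha))$, which tends to zero.

Fix $J$ so large that the block loss exceeds this first loss and $1-\alpha>\pi(p)$. Fix $\bar\pi\in(\pi(p),1-\alpha)$. Then
$$v_j\le v_{sJ+1}<v_{sJ}\qquad\text{for all }j>sJ.\tag{8}$$
On a losing step, $b_l=f_l/R(\alpha)>f_l/\omega$. On a gaining step, $b_l=(1+s/n)\omega$. So once $1+1/n<\omega$,
$$f_{l+1}<b_l\qquad\text{for }1\le l<N.\tag{9}$$
Moving forward is always cheaper than moving back, although payoffs fall by an amount of order $n$ along the chain.

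### 5.3. The Game

In (5), widely different efforts pay far less than any equilibrium. To remove these entries, let
$$r=\big\lceil\kappa\,n\,K(n^{-1/2})\big\rceil,$$
where $\kappa$ is a large constant depending only on $K$. Continuity and concavity of $K$ give $r=o(n)$ and $r\ge\kappa K(1)\sqrt n$. For efforts $i\le j$, define
$$B(i,j)=B(j,i)=A\big(\max(i,j-r),\,j\big)+\text{constant},$$
with the constant chosen so that the smallest entry is 0. Put $M=B(0,0)$. Finally, add an action $*$ with
$$B(*,*)=\delta M,\qquad B(*,j)=B(j,*)=0\quad\text{for every effort }j.$$
The game of Theorem 5.1 is $B/M$, for large $n$.

The proof has three parts. The ratchet survives the truncation, and carries play from $0$ to $N$ by steps of bounded cost. Jumps of cost $O(r)$ lead from any history to $0$ or $*$, and from $N$ to $*$. Leaving $*$ has a cost of order $n$, which is much larger than $r$. Appendices A.5–A.7 give the details.

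## 6. CONCLUSION

For two logit players with a long, nonincreasing memory, the shape of memory decides whether stochastic stability carries any welfare guarantee in common interest games. A flat window guarantees the maximum payoff in the small noise limit. Every other shape, including exponential discounting, guarantees no positive fraction of the payoff range.

The negative result concerns the worst case over games, and the bound on the number of actions is not claimed to be sharp. I have not treated normally distributed shocks, short memories with unequal weights, or weights that increase with age.

## APPENDIX A: PROOFS

Four consequences of (1) and the monotonicity of the weights are used throughout.

* **(M1)** The weight that plays made before a given date contribute to a set of actions does not increase after that date. It is at most $1-K(t\varepsilon)$ after $t$ further periods.
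* **(M2)** Any $x/\varepsilon$ plays of one player carry total weight at most $K(x)$.
* **(M3)** The weight of one play, summed over all later dates, is 1.
* **(M4)** A belief moves by at most $2K(\varepsilon)$ in $\ell^1$ norm in one period.

### A.1. Proof of Theorem 3.1

The terms in the exponent of (3) that involve date $m$ sum to $\lambda U^1_m(a^1_m)+\lambda U^2_m(a^2_m)$. So under $\nu$, the law of play at date $m$ given dates $0,\dots,m-1$ is (2). Since $\nu$ is invariant under permutations of dates, its marginals on the first $m$ and last $m$ dates agree. This proves stationarity.

Let $Z$ be the normalizing sum in (3). Constant optimal play gives $\log Z\ge\lambda(m+1)$. Also, $\log Z$ equals the expected exponent plus the entropy of $\nu$, so
$$\log Z\le\lambda(m+1)\,EA(a^1_0,a^2_1)+(m+1)\log\mathcal N.$$
Therefore
$$E\big[1-A(a^1_0,a^2_1)\big]\le(\log\mathcal N)/\lambda.\tag{A.1}$$

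Exchanging $a^2_0$ and $a^2_1$ changes the exponent by at most $2\lambda/m$. Hence $E[1-A(a^1_0,a^2_0)]$ is at most $e^{2\lambda/m}$ times the left side of (A.1), which proves part 1.

For part 2, (A.1) and stationarity show that each player departs from her optimal action with probability at most $(\log\mathcal N)/(g\lambda)$. Add the two probabilities. ∎

### A.2. Proofs of Lemmas 4.1 and 4.2

Let $W$ have depth $c$ with constant $\Lambda$. Given $\eta$, choose $T\ge1$ with $1-K(T)+\Lambda/T\le\eta$, and let $L=\lceil T/\varepsilon\rceil$. Take $\varepsilon\le1$, and use (4) with $T'=4T$.

*Return property.* If the history at date $\sigma$ is in $H(W)$ and the next $2L$ periods cost at most $c$, then $H(W)$ is visited at some date in $[\sigma+L,\sigma+2L)$.

Indeed, at these $L$ dates the plays made before $\sigma$ have weight at most $1-K(T)$. There are at most $\Lambda/\varepsilon$ newer plays outside $W$. By (M3), their combined weight in the two beliefs averages at most $\Lambda/T$ over these dates.

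*Proof of Lemma 4.1.* Let $c'<c$ be the entry cost, and choose $\gamma>0$ with $c'+3\gamma<c$. A trial starts at a date $\sigma$ in $H(W)$. It ends at the first visit to $H(W)$ in $[\sigma+L,\sigma+2L)$, when the next trial starts. It *aborts* if there is no such visit. It *succeeds* if the history at $\sigma+L$ is in $H(W')$.

By (4) and (M1), each trial succeeds with conditional probability at least $s=e^{-\lambda(c'+\gamma)/\varepsilon}$. By (4) and the return property, it aborts with conditional probability at most $e^{-\lambda(c-\gamma)/\varepsilon}$. The probability of obtaining no success within $\lceil2/s\rceil\le3/s$ trials is therefore at most $e^{-2}+3e^{-\lambda\gamma/\varepsilon}$, which is eventually below $1/2$. These trials take at most $6L/s$ periods, which is eventually below $e^{\lambda c/\varepsilon}$. ∎

*Proof of Lemma 4.2.* Write $H=H(\{i\})$ and choose $\gamma>0$ with $c_1+c_2+3\gamma<c$. By hypothesis, the hitting time of $H$ has geometric tails uniformly over histories, and mean at most $e^{\lambda(c_1+c_2)/\varepsilon}$.

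Let $\sigma_0$ be the first visit to $H$, and $\sigma_{k+1}$ the first visit at or after $\sigma_k+L$. Call the round $[\sigma_k,\sigma_{k+1})$ *good* if it is shorter than $2L$ and has at most $\Lambda/\varepsilon$ plays other than $i$. Let $D_k$ be its length if it is not good, and 0 otherwise.

A round is good whenever the $2L$ periods from $\sigma_k$ cost at most $c$. Hence eventually
$$E[D_k\mid\text{history at }\sigma_k]\le e^{-\lambda(c-\gamma)/\varepsilon}\big(2L+e^{\lambda(c_1+c_2)/\varepsilon}\big)\le e^{-\lambda\gamma/\varepsilon}.$$
The $D_k$ have uniformly bounded second moments, and $\sigma_k\ge kL$. By the strong law for martingale differences, dates outside good rounds have upper frequency at most $e^{-\lambda\gamma/\varepsilon}$ almost surely.

During a good round, (M1) and (M2) bound each belief's weight outside $\{i\}$ by $\eta+K(\Lambda)$. This proves the second claim. The dates at which $(i,i)$ is not played have upper frequency at most $\Lambda/T+e^{-\lambda\gamma/\varepsilon}$. Since $T$ can be taken arbitrarily large, $(i,i)$ is selected. ∎

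### A.3. Two Estimates for Effort Games

Suppose each player marks some of the dates $0,\dots,\tau-1$. Let $x(t)$ and $y(t)$ be $\varepsilon$ times the numbers of dates before $t$ marked by players 1 and 2. I call these *counts*. Write $x=x(\tau)$ and $y=y(\tau)$, and put
$$\Psi(q)=\varepsilon\sum_{t\text{ marked by }1}\big(q-K(y(t))\big)+\varepsilon\sum_{t\text{ marked by }2}\big(q-K(x(t))\big).$$

**Lemma A.1.** *For $q\in(0,1)$:*

1. *$\Psi(q)\ge q(x+y)-G(x)-G(y)$.*
2. *If $Q(q)\le\max(x,y)\le Q(q)+\varepsilon$, then $\Psi(q)\ge2I(q)-2\varepsilon$.*

*Proof.* Write $\Psi(q)=q(x+y)-\Gamma$, and assume $x\ge y$. Divide $[0,x]\times[0,y]$ into squares of side $\varepsilon$, indexed by a mark of player 1 and a mark of player 2, each in chronological order.

Player 1's part of $\Gamma$ is the integral of $K'(s_2)$ over the squares in which player 2's mark is strictly earlier. Player 2's part is the integral of $K'(s_1)$ over the squares in which player 1's mark is strictly earlier. These families are disjoint, and $K'$ is nonnegative and nonincreasing. Thus
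$$\Gamma\le\int_0^x\!\!\int_0^yK'(\min(s_1,s_2))\,ds_2\,ds_1=2G(y)+(x-y)K(y).$$
Part 1 follows from $(x-y)K(y)\le G(x)-G(y)$.

For part 2, concavity gives $2G(x)-2G(y)\ge(x-y)(K(x)+K(y))$. Since $K(x)\ge q$, we get $\Gamma\le2G(x)-(x-y)q$. Hence $\Psi(q)\ge2\int_0^x(q-K)\ge2I(q)-2\varepsilon$. ∎

**Lemma A.2.** *Let $W=\{z,\dots,z'\}$ with $z<z'$, and let payoffs on $W\times W$ agree with (5) up to a constant. Suppose that for each $i\notin W$, some action in $W$ does strictly better than $i$ against every action in $W$. Then $W\setminus\{z\}$ can be entered from $W$ at any cost above $f_{z+1}$.*

*Proof.* Let each player always choose a best action in $W\setminus\{z\}$. The weight outside $W$ stays at most $\eta$, so for small $\eta$ all best replies lie in $W$. After $t$ periods the weight on $W\setminus\{z\}$ is at least $K(t\varepsilon)$. Each regret is therefore at most
$$\big(U(z)-U(z+1)\big)_+\le S_{z+1}\big(p_{z+1}+O(\eta)-K(t\varepsilon)\big)_+ .$$
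The total cost is at most $2S_{z+1}\big(I(p_{z+1}+O(\eta))+\varepsilon\big)$. ∎

### A.4. Proof of Theorem 4.1

Let $W_z=\{z,\dots,N\}$ and $b_0=\infty$. I claim that $W_z$ has depth $c$ for every $c<b_z$. This is trivial for $z=0$.

For $z\ge1$, start at date 0 in $H(W_z)$. For each $l\le z$, mark the plays below $l$, call the resulting counts $x_l,y_l$, and put $q_l=1-p_l$. If player 1 plays $i<z$ at date $t$, then by (M1) and (M2) her regret is at least
$$U^1_t(z)-U^1_t(i)\ge\sum_{i<l\le z}S_l\big(q_l-\eta-K(y_l(t))\big).$$
The same holds for player 2, with $x_l$ in place of $y_l$.

Suppose $\max(x_z,y_z)$ reaches $Q(q_z)$, and stop when it first does. All counts are then at most $Q(q_z)+\varepsilon$. The cost so far is at least $\sum_{l\le z}S_l\Psi_l(q_l)-O(\eta)$, where $\Psi_l$ is formed from the marks for step $l$.

For small $\varepsilon$, condition 3 and Lemma A.1(1) make the terms with $l<z$ nonnegative. By Lemma A.1(2), the term $l=z$ is at least $b_z-O(\varepsilon)$. The cost thus exceeds $c$ for small $\eta$ and $\varepsilon$. This proves the claim, with $\Lambda=2Q(q_z)$.

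For $z<N$, conditions 1 and 2 allow us to choose $d_z$ strictly between $f_{z+1}$ and $\min(b_z,b_N)$. Apply Lemmas A.2 and 4.1 to $W_0,\dots,W_{N-1}$ in turn. Every history is in $H(W_0)$, so eventually $H(\{N\})$ is reached within $\sum_ze^{\lambda d_z/\varepsilon}$ periods with probability at least $2^{-N}$. Since $\max_zd_z<b_N$, Lemma 4.2 applies. ∎

### A.5. Payoff Bounds for the Game $B$

Throughout the rest of the appendix I work with $B$. Dividing payoffs by $M$ only rescales $\lambda$.

There are constants $0<c_0\le1\le C_0$, independent of $n$, $\kappa$ and $\delta$, such that $S_l\le C_0$ and the following hold for large $n$. Here $|*-j|=\infty$.

* **(P1)** $|B(i,j)-B(i-1,j)|\le C_0$ for efforts $i\ge1$ and all actions $j$.
* **(P2)** $B(j,j)-B(i,j)\ge c_0\min(|i-j|,r)$ for efforts $j$ and all actions $i$.
* **(P3)** $B(i,j)-B(0,j)\le C_0\min(i,r)$ for efforts $i$ and all actions $j$.
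* **(P4)** $c_0n\le M\le C_0n$ and $B(N,N)\le C_0r$.
* **(P5)** $S_l(1-p_l-\bar\pi)\ge c_0$ for all $l$, and $\sum_{l=sJ+2}^iS_l(p_l-\bar\pi)\ge c_0(i-sJ-1)$ for all $i>sJ$.

To verify them, note that by (7) the $S_l$ lie between positive constants. By (8), $v_j\le v_i+O(1)$ whenever $j\ge i$. For efforts $i\le j$ and $i'=\max(i,j-r)$,
$$B(i,j)=B(j,j)-\sum_{i'<l\le j}S_l(1-p_l)=B(i',i')-\sum_{i'<l\le j}S_lp_l.\tag{A.2}$$

Property (P1) holds because a unit change in one effort changes each argument of $A$ by at most one. The two forms of (A.2) give (P2) for efforts. The $O(1)$ error arises only when $|i-j|>r$, and is absorbed by reducing $c_0$.

Equation (A.2) also shows that $B(N,N)$ exceeds the smallest entry by an amount between two positive multiples of $r$. This gives (P2) for $i=*$. Together with $g_Jn\le v_0-v_N\le2g_Jn$, it gives (P4).

Property (P3) follows from (P1) and from $B(i,j)\le B(j,j)\le B(0,j)+C_0r$ for efforts $j$. The first part of (P5) holds because $1-p_l\ge1-\alpha>\bar\pi$. The sum in the second part equals
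$$(\tfrac12-\bar\pi)\sum_{l=sJ+2}^iS_l+\tfrac12(v_{sJ+1}-v_i),$$
and the last term is nonnegative by (8).

By (P2) and (8), $M$ is the unique largest entry of $B$. Clearly $(*,*)$ is a strict equilibrium.

Now set $\Lambda_0=64/c_0$ and $\bar\zeta=3\Lambda_0K(n^{-1/2})$. Fix $\kappa$ so large that
$$2C_0\sqrt n\le c_0r/16,\qquad\bar\zeta M\le c_0r/32.\tag{A.3}$$
Then take $n$ large enough that also $J\le\sqrt n$, $r\le n$, and $2C_0\bar\zeta\le c_0/2$.

### A.6. The Ratchet Survives Truncation

**Lemma A.3.** *Let $W=\{z,\dots,z'\}$, where $sJ\le z<z'=(s+1)J\le N$. Put $b_0=f_{N+1}=\infty$. In the game $B$, the set $W$ has depth $c$ for every $c<\min(b_z,f_{z'+1},3)$. Also, $W\setminus\{z\}$ can be entered from $W$ at any cost above $f_{z+1}$.*

*Proof.* Let $d(i)$ be the distance from $i$ to $W$, with $d(*)=\infty$. Call $i$ *near* if $0<d(i)\le r/3$, and *remote* if $d(i)>r/3$. Any two actions that are not remote are within $r$ of each other, so on them $B$ agrees with (5) up to a constant.

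If $i$ is remote and $d(j)\le\sqrt n$, then $|i-j|\ge r/4$. So (P1), (P2) and (A.3) give
$$B(z,j)-B(i,j)\ge c_0r/4-C_0(\sqrt n+J)\ge3c_0r/16.\tag{A.4}$$
Against $W$, a near action is strictly worse than the closer endpoint of $W$. Lemma A.2 now gives the entry claim.

For the depth claim, start at date 0 in $H(W)$. For each step $l\le z$, put $q_l=1-p_l$ and mark the near plays below $l$. For each step $l>z'$, put $q_l=p_l$ and mark the near plays at or above $l$. Define $x_l,y_l,\Psi_l$ from these marks. Call steps $z$ and $z'+1$, where they exist, *adjacent*. Their values of $q_l$ are at most $p$. Define the running totals
$$X=\varepsilon\,\#\{\text{near plays}\},\qquad Y=\varepsilon\sum_{\text{near plays }i}(d(i)-1),\qquad Z=\varepsilon\,\#\{\text{remote plays}\}.$$

Stop as soon as $Y+rZ>\Lambda_0$, or $\max(x_l,y_l)\ge Q(q_l)$ for an adjacent step. It suffices to show that stopping requires cost above $c$. For if the continuation never stops, then $X+Z\le4Q(p)+\Lambda_0$.

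*Remote plays.* Before stopping, at most $2\Lambda_0/(\varepsilon\sqrt n)$ plays have $d>\sqrt n$. Take $\eta\le K(n^{-1/2})$. By (M1), (M2) and concavity, each belief puts weight at most
$$\eta+K(2\Lambda_0/\sqrt n)\le\bar\zeta$$
on such actions. By (A.4) and (A.3), every remote play has regret at least
$$(1-\bar\zeta)\frac{3c_0r}{16}-\bar\zeta M\ \ge\ \frac{3c_0r}{16}-2\bar\zeta M\ \ge\ \frac{c_0r}8.$$

*Near plays.* In a player's current belief, let $\zeta$ be the weight of plays outside $W$ before date 0, together with remote plays since date 0. Before stopping, $\zeta\le\bar\zeta$.

Suppose player 1 makes a near play $i$ at date $t$. Compare it with the closer endpoint of $W$, one step at a time. Use (P1) on the weight $\zeta$, and (5) with (M2) on the remaining weight. Her regret is at least
$$\sum_{l\text{ between }W\text{ and }i}S_l\big(q_l-K(y_l(t))\big)-2C_0\,d(i)\,\zeta.$$
The same holds for player 2. Writing $d=(d-1)+1$ and applying (M3) to the remote plays gives
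$$\varepsilon\sum_{\text{near plays}}d\,\zeta\le\bar\zeta Y+\eta X+Z.$$

*Summation.* At the stopping date every count is at most $Q(p)+\varepsilon$. For small $\varepsilon$, $G(x)\le\bar\pi x$ on this range. Apply Lemma A.1(1), regroup the sum by plays, and use (P5). This gives
$$\sum_{l\text{ not adjacent}}S_l\Psi_l(q_l)\ge\sum_{l\text{ not adjacent}}S_l(q_l-\bar\pi)(x_l+y_l)\ge c_0Y.$$
Collecting terms,
$$\begin{aligned}\text{cost}&\ge\sum_{l\text{ adjacent}}S_l\Psi_l(q_l)+(c_0-2C_0\bar\zeta)Y+\Big(\frac{c_0r}8-2C_0\Big)Z-2C_0\eta X\\&\ge\sum_{l\text{ adjacent}}S_l\Psi_l(q_l)+\frac{c_0}{16}(Y+rZ)-8C_0\eta\,(Q(p)+\varepsilon).\end{aligned}$$

For an adjacent step, $\max(x_l,y_l)\le Q(q_l)+\varepsilon$. So for small $\varepsilon$ its term is nonnegative, by part 1 of Lemma A.1 if this maximum is below $Q(q_l)$, and by part 2 otherwise.

If $Y+rZ>\Lambda_0$, the cost is at least $4-O(\eta)$. If an adjacent count caused the stop, Lemma A.1(2) shows that the cost is at least $\min(b_z,f_{z'+1})-O(\varepsilon+\eta)$. In both cases it exceeds $c$ for small $\eta$ and $\varepsilon$. ∎

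By (7) and (9), $f_{z+1}<\min(b_z,f_{z'+1},3)$. So Lemma 4.1 applies successively for $z=0,\dots,N-1$. At the end of a block we use $H(\{z'\})\subset H(\{z',\dots,z'+J\})$. We conclude that eventually, from any history in $H(\{0\})$,
$$P\big(H(\{N\})\text{ is visited within }Ne^{3\lambda/\varepsilon}\text{ periods}\big)\ge2^{-N}.\tag{A.5}$$

### A.7. Proof of Theorem 5.1

Let $V$ be the set of belief pairs in which both beliefs put weight at least $1-\delta/4$ on $*$. On $V$, for every effort $i$,
$$U(*)-U(i)\ge\delta M(1-\delta/4)-\delta M/4\ge\delta M/2.\tag{A.6}$$

*Step 1: the depth of $*$.* I claim that $\{*\}$ has depth $c_*=\delta MQ(\delta/8)/4$, with $\Lambda=Q(\delta/8)/2$.

Take $\eta\le\delta/8$ and a continuation from $H(\{*\})$ of cost at most $c_*$. As long as at most $\Lambda/\varepsilon$ efforts have been played, beliefs are in $V$, by (M1) and (M2). By (A.6), the number of efforts played through the current period is then at most $2c_*/(\delta M\varepsilon)=\Lambda/\varepsilon$. The claim follows by induction on the date.

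*Step 2: from any history to $0$ or $*$.* Put
$$q_\delta=\max\Big(\frac{C_0}{C_0+c_0},\,1-\frac\delta4\Big),\qquad C_\delta=8C_0\big(Q(q_\delta)+1\big).$$
Action $0$ is a best reply to any belief that gives it weight at least $q_\delta$. Against other efforts this follows from (P2) and (P3), and against $*$ from $q_\delta\ge1/2$. By (A.6), the same statement holds for $*$.

Let $\Delta^k=U^k(0)-U^k(*)$. By (P3), playing $0$ when $\Delta^k\ge-1$, or $*$ when $\Delta^k\le1$, has regret at most $C_0r+1\le2C_0r$. By (M4), for small $\varepsilon$ each $\Delta^k$ moves by at most 1 in a period.

Suppose first that $\Delta^1>0>\Delta^2$. Let the players play $(0,*)$ until one of these inequalities fails. This happens by the time $K(t\varepsilon)\ge1/2$, since then $\Delta^2\ge0$. The case $\Delta^2>0>\Delta^1$ is symmetric, and in all other cases this phase is omitted. Afterwards, either both $\Delta^k\ge-1$ or both $\Delta^k\le1$.

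In the first case let both play $0$ from then on, and in the second let both play $*$. The function $j\mapsto B(0,j)-B(*,j)$ is largest at $0$ and smallest at $*$. So by (M1), the relevant inequalities persist. Regrets vanish once this phase has lasted $Q(q_\delta)/\varepsilon$ periods.

The two phases together cost at most $C_\delta r$. They reach $H(\{0\})$ or $H(\{*\})$ within $T'/\varepsilon$ periods, where $T'$ depends only on $K$ and $\eta$.

*Step 3: from $N$ to $*$.* Take $\eta\le1/M$. In $H(\{N\})$, every effort has expected payoff at most $B(N,N)+\eta M\le2C_0r$. Let both players play $*$. By (M1) these expected payoffs do not increase, and regrets vanish after $Q(q_\delta)/\varepsilon$ periods. Thus $H(\{*\})$ is reached within $T'/\varepsilon$ periods at cost at most $C_\delta r$.

*Step 4: selection.* Combine Steps 2 and 3, inequality (4) with $\gamma=1/2$, and (A.5). Eventually, from every history, $H(\{*\})$ is visited within $e^{4\lambda/\varepsilon}$ periods with probability at least $e^{-\lambda(2C_\delta r+2)/\varepsilon}$. By Step 1, (P4) and Lemma 4.2, $(*,*)$ is selected provided that
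$$2C_\delta r+6<\delta c_0n\,Q(\delta/8)/4.\tag{A.7}$$
This holds for large $n$, because $r=o(n)$.

*Step 5: the exponential profile.* Here $r=O(\sqrt n)$, $C_\delta=O(\log(2/\delta))$, and $Q(\delta/8)\ge\delta/8$. So (A.7) holds for some $n=O(\delta^{-4}\log^2(2/\delta))$. All other requirements on $n$ depend only on $K$, and the game has $nJ+2$ actions.

Let $\Phi$ map a belief pair to the pair of logit responses. By (A.6), the effort probabilities and the Jacobian of $\Phi$ tend to zero uniformly on the convex set $V$ as $\lambda\to\infty$. For large $\lambda$, therefore, $\Phi$ maps $V$ into itself with Euclidean Lipschitz constant at most $1/2$. It has a unique fixed point $\bar\theta\in V$, which is a logit equilibrium.

Fix a small $\eta\le\delta/8$, and fix such a $\lambda$ that is also large enough for Lemma 4.2. Beliefs form a Feller chain on a compact set, so they have an invariant distribution. Let $\mu_\varepsilon$ be any such distribution. Since $\eta+K(\Lambda)\le\delta/4$, the second claim of Lemma 4.2 and Fatou's lemma give $\mu_\varepsilon(V^c)\le e^{-\lambda\gamma/\varepsilon}$ for small $\varepsilon$.

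Under $\mu_\varepsilon$ we have $E|\theta_{t+1}-\bar\theta|^2=E|\theta_t-\bar\theta|^2$. Expanding the recursion for beliefs yields
$$\int\big\langle\theta-\bar\theta,\ \Phi(\theta)-\theta\big\rangle\,d\mu_\varepsilon=O(\varepsilon).$$
The integrand is bounded, and on $V$ it is at most $-|\theta-\bar\theta|^2/2$. Hence
$$\int|\theta-\bar\theta|^2\,d\mu_\varepsilon=O\big(\varepsilon+\mu_\varepsilon(V^c)\big)\to0\qquad\text{as }\varepsilon\to0.\qquad∎$$
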